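# Two-Piece Lyapunov Functions and Bilinear Matrix Inequalities of Nonconvex Rank Two: Hardness and a Convex Substitute

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a two-mode linear system has a Lyapunov function that is the maximum (or the minimum) of two quadratic forms is decided by a Bilinear Matrix Inequality (BMI) with only two complicating variables. We show that this special BMI is as general as its rank allows. Every BMI with two complicating variables and box-bounded unknowns embeds in it, up to a prescribed tolerance, in polynomial time. Consequently, when the state dimension is part of the input, the existence of such a Lyapunov function is NP-hard to decide. Under the Exponential Time Hypothesis, a positive power of $1/\epsilon$ is unavoidable in the cost of detecting solutions of margin $\epsilon$. This barrier disappears if only a proof of stability is wanted. We give a sufficient stability test, based on Linear Matrix Inequalities (LMIs), which accepts every system having a solution of margin $\epsilon$ and runs in time polynomial in the input length and $\log(1/\epsilon)$.

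## 1 Introduction

The subject of this paper is the BMI feasibility problem

---

$$A_i'P_j+P_jA_i+\sigma\mu_i(P_j-P_i)<0,\qquad i,j=1,2, \tag{1}$$

$$P_1>0,\quad P_2>0,\quad \mu_1\ge0,\quad \mu_2\ge0, \tag{2}$$

---

where the real $n\times n$ matrices $A_1,A_2$ and the sign $\sigma\in\{1,-1\}$ are given. It goes back to Xie, Shishkin and Fu [16]. It is feasible exactly when the system

$$\dot x=A(t)x,\qquad A(t)\in\operatorname{conv}\{A_1,A_2\}, \tag{3}$$

has a Lyapunov function that is the maximum ($\sigma=1$) or the minimum ($\sigma=-1$) of two positive definite quadratic forms. Such functions are the first step beyond quadratic stability; see [5, 6] for their later theory.

Problem (1)-(2) is the first application of the Branch and Bound (BB) algorithm of Tuan and Apkarian. For $\sigma=1$ it is the system (31)-(34) of [15], with $\delta_{3-i}=\mu_i/(1+\mu_i)$. Its nonconvex rank is two for every $n$, because fixing $\mu$ leaves an LMI. The algorithm of [15] therefore branches in a square, and on a planar example it needs only a few iterations. One may hope that better bounds or subdivision rules would make this search as cheap as a single LMI, that is, polynomial in $n$ and in the number of digits of accuracy.

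The known hardness results do not exclude this. General BMIs are NP-hard [14]. Boveroux, Carvalho, Lodi and Louveaux [4], building on Matsui [11], show that one complicating variable already suffices. These reductions choose the coefficients of many constraints freely, whereas (1) consists of four Lyapunov inequalities in two unstructured unknowns.

On the control side, NP-hardness is known for stability with a growing number of modes [8], and for polyhedral Lyapunov functions of hybrid systems with a prescribed number of pieces [3]. An undecidability result for uniform stability has recently appeared [17]. It is also known that no fixed number of pieces suffices for all stable systems [1, 10]. None of these results determines the complexity of (1)-(2), which to our knowledge has been open.

We prove three results, each for both signs.

* The set of feasible $\mu$ in (1)-(2) can reproduce, up to any tolerance, the feasible set of any BMI of nonconvex rank two with box-bounded variables (Theorem 1).
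* A polynomial-time LMI test proves the stability of (3) whenever (1)-(2) has a solution with a prescribed margin $\epsilon$. The size of the test is polylogarithmic in $1/\epsilon$, and the Lyapunov function it provides has more than two pieces (Theorem 2).
* Problem (1)-(2) is NP-hard, and remains so under Turing reductions for systems promised to be stable. Its set of feasible $\mu$ can have $2^m$ components with $n$ polynomial in $m$ (Theorem 3).

Thus one quadratic piece leads to an LMI, while two pieces and two modes already lead to an NP-hard problem. The hard instances have exponentially small margins relative to $\|A_i\|$. This cannot be avoided unless P = NP, since gridding handles all other instances.

Section 2 collects basic facts on (1)-(2). Section 3 proves the embedding and Section 4 gives the LMI algorithm. The hard examples are built in Section 5.

## 2 BMI characterization of two-piece functions

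The sign $\sigma$ is fixed throughout, and *$\sigma$-maximum* means maximum for $\sigma=1$ and minimum for $\sigma=-1$. Matrix norms are spectral, and all constants in $O(\cdot)$ are absolute. Set

$$\bar\imath=3-i,\qquad L_A(P)=A'P+PA,\qquad K_{ij}=L_{A_i}(P_j)+\sigma\mu_i(P_j-P_i).$$

Let $V$ be the $\sigma$-maximum of finitely many positive definite forms. We call $V$ a Lyapunov function if, for some $c>0$, its directional derivative at $x$ along $Ax$ is at most $-c|x|^2$ for all $x$ and all $A\in\operatorname{conv}\{A_1,A_2\}$. This implies exponential stability of (3). It suffices that $x'L_{A_i}(Q)x\le-c|x|^2$ for $i=1,2$ and every piece $Q$ active at $x$.

The next fact is essentially that of [16]. We include a proof for completeness.

**Proposition 1** *System (3) has a Lyapunov function that is the $\sigma$-maximum of two positive definite forms if and only if (1)-(2) is feasible.*

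**Proof** Given a solution, take the pieces $P_1,P_2$. Where $P_j$ is active we have $\sigma x'(P_j-P_i)x\ge0$, so $x'L_{A_i}(P_j)x\le x'K_{ij}x$.

Conversely, let $V$ have pieces $Q_1,Q_2$. If $Q_1-Q_2$ is semidefinite, then $V$ is a single form and we take $P_1=P_2$ equal to its matrix. Otherwise $x'L_{A_i}(Q_j)x\le-c|x|^2$ holds on the open cone $\sigma x'(Q_j-Q_{\bar\jmath})x>0$. It then holds on the closure, which is the cone $\sigma x'(Q_j-Q_{\bar\jmath})x\ge0$.

The S-lemma [12] states that if a form $f$ is nonnegative wherever a form $g$ is, and $g$ is positive somewhere, then $f-\lambda g\ge0$ for some $\lambda\ge0$. Hence there are $\lambda_{ij}\ge0$ with
$$L_{A_i}(Q_j)+\sigma\lambda_{ij}(Q_j-Q_{\bar\jmath})<0.$$
Put $\mu_i=\lambda_{i1}+\lambda_{i2}$, and choose $P_i$ on the segment $[Q_1,Q_2]$ with $\mu_iP_i=\lambda_{i2}Q_1+\lambda_{i1}Q_2$. Then $L_{A_i}(Q)+\sigma\mu_i(Q-P_i)<0$ for $Q=Q_1,Q_2$, and by convexity for $Q=P_1,P_2$. □

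The *multiplier set* $\mathcal M(A_1,A_2)$ is the set of $\mu$ for which (1)-(2) is solvable. A solution has *margin* $\epsilon>0$ if

$$\epsilon I\le P_i\le I,\qquad K_{ii}\le-\epsilon I,\qquad K_{i\bar\imath}\le-\epsilon(1+\mu_i)I,\qquad i=1,2. \tag{4}$$

The factor $1+\mu_i$ matches the scaling by $\delta$ in [15]. Taking principal submatrices in one direction and direct sums in the other gives

$$\mathcal M(A_1\oplus B_1,A_2\oplus B_2)=\mathcal M(A_1,A_2)\cap\mathcal M(B_1,B_2). \tag{5}$$

We shall use (5) to keep the multipliers away from $0$ and $\infty$.

**Proposition 2** *There are rational $2\times2$ matrices $B_1,B_2$ and absolute constants $R,c_0>0$ such that $\mathcal M(B_1,B_2)\subset[1/R,R]^2$, and every $\mu\in[1,2]^2$ belongs to a solution of margin $c_0$.*

**Proof** For $0\le\eta\le1$ let

$$B_1=\begin{bmatrix}\eta&-1\\1&\eta-1\end{bmatrix},\quad B_2=\begin{bmatrix}\eta-1&-1\\1&\eta\end{bmatrix},\quad X_1=\begin{bmatrix}3\sigma&-1\\-1&0\end{bmatrix},\quad X_2=\begin{bmatrix}0&1\\1&3\sigma\end{bmatrix}.$$

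First take $\eta=0$, $\mu\in[1,2]^2$ and $P_j=I+sX_j$. The $i$th diagonal entry of $K_{ij}$ is $-2s$ for $j=i$, and $(2-3\mu_i)s\le-s$ for $j\ne i$. The other diagonal entry is $-2+O(s)$, and the off-diagonal entry is $O(s)$. So for a small fixed $s>0$ all $K_{ij}$ are negative definite on $[1,2]^2$. By compactness this persists for some rational $\eta>0$, which we fix. Scaling the $P_j$ gives $c_0$.

Now take any solution of (1)-(2) for this pair. We have $\|L_{B_i}(X)\|\le6\|X\|$ and
$$L_{B_1}(P)_{11}+L_{B_2}(P)_{22}=2\eta\operatorname{Trace}P.$$
Since $L_{B_j}(P_j)<0$, it follows that $\lambda_{\max}[L_{B_i}(P_j)]\ge\eta\|P_j\|$ for $i\neq j$.

Put $\Delta=\sigma(P_2-P_1)$, $a=\lambda_{\max}[\Delta]$ and $b=\lambda_{\max}[-\Delta]$. From $K_{12}<0$ and $K_{21}<0$,

$$\eta\|P_2\|\le\mu_1b,\qquad \mu_1a\le6\|P_2\|,\qquad \eta\|P_1\|\le\mu_2a,\qquad \mu_2b\le6\|P_1\|. \tag{6}$$

Hence $a,b,\mu_1,\mu_2$ are positive and $\min\{a,b\}\ge(\eta/6)\|\Delta\|$.

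One of $a,b$ equals $\lambda_{\max}[P_2-P_1]\le\|P_2\|$, so $\|\Delta\|\le(6/\eta)\|P_2\|$. Also $L_{B_1}(P_2)\le L_{B_1}(P_2-P_1)$ gives $\eta\|P_2\|\le6\|\Delta\|$. Inserting these bounds in (6) yields $\eta^2/6\le\mu_1\le216/\eta^2$. The same argument applies to $\mu_2$. □

## 3 Embedding of rank two BMIs

Consider an arbitrary BMI with two complicating variables,

$$F(\mu,y)=F_{00}+\sum_{i=1}^2\mu_iF_{i0}+\sum_{k=1}^Ny_kF_{0k}+\sum_{i=1}^2\sum_{k=1}^N\mu_iy_kF_{ik},$$

where the $F_{ik}$ are rational symmetric $p\times p$ matrices and $N\ge1$. For $\rho\ge0$ set

$$\Omega(\rho)=\{\mu\in[1-\rho,2+\rho]^2:\ F(\mu,y)\le\rho I\ \text{ for some }y\in[0,1]^N\}.$$

Other boxes reduce to these by an affine change of variables, and LMI constraints on $y$ can be included as diagonal blocks of $F$. Let $T$ be the least integer not smaller than $N+p$ plus the sum of the absolute values of all entries of the $F_{ik}$.

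We append to $F$ the four diagonal entries $1-\mu_i$ and $\mu_i-2$. Then $p\ge2$, the restriction on $\mu$ in $\Omega(\rho)$ is implied by $F\le\rho I$, and $T$ grows only by a constant.

### Products

A *paired constraint* on two vectors $\xi^1,\xi^2\in\mathbb R^d$ is a triple $(i,G,q)$. Here $i\in\{1,2\}$, the map $G(\xi)=G_0+\sum_{a=1}^d\xi_aG_a$ takes symmetric $p\times p$ values, and $q$ is either zero or a coordinate function. The constraint holds with *error* $t$ if

$$G(\xi^j)+\mu_i\,[q(\xi^j)-q(\xi^i)]\,I\le tI,\qquad j=1,2. \tag{7}$$

A scalar $G$ stands for $G\cdot I$. A finite list of such constraints is a *paired system*.

**Proposition 3** *There is a paired system with $d=5(N+1)$ and $O(N)$ constraints, each with $\sum_{a=0}^d\|G_a\|=O(T)$, such that:*

*(i) if $\mu\in\Omega(0)$, it has a solution $\xi^1,\xi^2\in[0,2]^d$ with error $0$;*

*(ii) if $\mu\in[1/R,R]^2$ and it has a solution with error $t\ge0$, then $\mu\in\Omega(O(Tt))$.*

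**Proof** The coordinates are $y_k,w_{1k},w_{2k},z_{1k},z_{2k}$ for $k=0,\dots,N$. Put
$$\widehat F=\sum_{k=0}^N(y_kF_{0k}+w_{1k}F_{1k}+w_{2k}F_{2k}).$$
For all $i$ and $k$ impose the following constraints.

* (a) $(i,G,0)$, where $G$ runs through $\widehat F$, $1-y_0$, $-y_k$, $y_k-1$, $-z_{1k}$, $-z_{2k}$, $\pm(z_{1k}+z_{2k}-y_k)$.
* (b) $(i,0,y_k)$, $(i,0,w_{1k})$ and $(i,0,w_{2k})$.
* (c) $(i,\ z_{\bar\imath k},\ z_{ik})$.
* (d) $(i,\ -w_{ik},\ z_{\bar\imath k})$ and $(i,\ w_{ik}-2z_{ik},\ z_{ik})$.

For (i), let $F(\mu,y)\le0$. In both vectors use this $y$, with $y_0=1$ and $w_{ik}=\mu_iy_k$. In $\xi^j$ set $z_{jk}=y_k$ and $z_{\bar\jmath k}=0$. Then (a) and (b) hold. For the three constraints in (c) and (d), the left sides of (7) are
$$0,\quad -\mu_iy_k,\quad(\mu_i-2)y_k\quad\text{for }j=i,\qquad\qquad(1-\mu_i)y_k,\quad0,\quad0\quad\text{for }j=\bar\imath.$$
All are nonpositive, since $1\le\mu_i\le2$.

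For (ii), every equality below is meant up to $O(t)$. By (b), used for both $i$, each of $y_k,w_{1k},w_{2k}$ has the same value in $\xi^1$ and $\xi^2$. By (a) and the case $j=i$ of (c), the vector $\xi^i$ has $z_{\bar\imath k}=0$ and $z_{ik}=y_k$. The case $j=\bar\imath$ of (d) now gives $w_{ik}=\mu_iy_k$. Finally, move $y_0$ to $1$ and the other $y_k$ to their nearest points in $[0,1]$. Then $\widehat F\le tI$ gives $F(\mu,y)\le O(Tt)I$. □

### Many modes

We next realize a paired system by Lyapunov inequalities, allowing for the moment many matrices to share each multiplier. For finite families $\mathcal A_1,\mathcal A_2$ of real $\nu\times\nu$ matrices, consider

$$L_A(H_j)+\sigma\mu_i(H_j-H_i)\le tI,\qquad A\in\mathcal A_i,\quad i,j=1,2. \tag{8}$$

Call $(H_1,H_2)$ *normalized* if $H_1,H_2\ge0$ and $\max_j\|H_j\|=1$.

**Proposition 4** *Let $1/\tau$ be an integer exceeding a suitable absolute constant. Take a rational paired system with $\ell$ constraints and $p\ge2$, in which $d+1$, $p$, $\ell$ and each sum $\sum_{a=0}^d\|G_a\|$ are at most $1/\tau$. Put $\nu=(d+1)p$. One can compute in polynomial time families $\mathcal A_1,\mathcal A_2$ of $O(\ell+\nu^2)$ rational matrices, of norm at most $2\tau^{-21}$, such that:*

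*(i) if $\mu\in[1,2]^2$ and the paired system has a solution in $[-2,2]^d$ with error $0$, then (8) holds with $t=-\tau^{13}/4$ for some $I/2\le H_j\le2I$;*

*(ii) if $\mu\in[1/R,R]^2$ and (8) has a normalized solution with $t=\tau^{14}$, then the paired system has a solution with error $O(\tau)$.*

**Proof** Introduce a dummy coordinate $\xi_0\equiv0$. For $i=1,2$ add the constraints

$$(i,\ \pm\xi_a-2,\ 0),\quad a=1,\dots,d,\qquad\text{and}\qquad(i,\ 0,\ \xi_0). \tag{9}$$

They hold with error $0$ on $[-2,2]^d$. In the construction below, the choices $q=\xi_0$ and $q=0$ are treated as different. Split $\mathbb R^\nu$ into blocks of size $p$ numbered $0,\dots,d$, and put $s=\tau^{12}$.

*Construction.* For a constraint $(i,G,q)$, let $u_a=1$ if $q=\xi_a$ and $u_a=\tau^2$ otherwise, for $a=0,\dots,d$. Thus $\tau^4\le|u|^2\le2$. Let $U,W$ be the $\nu\times p$ matrices with blocks

$$U_a=u_aI,\qquad W_a=\frac{\sigma G_a}{2u_a}\quad(a\ge1),\qquad W_0=\frac{s(G_0-2\tau I)-\sigma\sum_{a\ge1}G_a}{2u_0}.$$

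Put $\widehat U=U/|u|^2$. Then $\Pi=I-U\widehat U'$ is the orthogonal projector onto the orthogonal complement of the range of $U$. Include in $\mathcal A_i$ the matrix
$$A=W\widehat U'-\widehat UW'\Pi-\Pi.$$
We have $\|W\|=O(\tau^{-3})$, $\|A\|=O(\tau^{-5})$ and

$$AU=W,\qquad A+A'=s\,\widehat U(G_0-2\tau I)\widehat U'-2\Pi. \tag{10}$$

Let $K$ be the left side of (8) for this $A$. If $H_j=\operatorname{diag}(h^j_0,\dots,h^j_d)\otimes I_p$, then $AU=W$ gives

$$U'KU=sh_0^j(G_0-2\tau I)+\sigma\sum_{a\ge1}(h^j_a-h^j_0)G_a+\sigma\mu_i\sum_{a\ge0}u_a^2(h_a^j-h_a^i)I. \tag{11}$$

Finally, for each pair of indices $b<c$ lying in the same block, include in both families the matrix

$$\tau^{-21}S-I,\qquad S=e_be_c'-e_ce_b'. \tag{12}$$

*Part (i).* Take $h_a^j=1+\sigma s\xi_a^j$. Each $S$ commutes with $H_j$. So for the matrices (12), the left side of (8) is $-2H_j+O(s)\le-I$.

For the other matrices, (11) and (7) give $U'KU\le s(-2\tau+8\tau^3)I\le-s\tau I$. By (10), $K=-2\Pi+sE$ with $\|E\|=O(\tau^{-5})$. Write $x=x_1+x_2$ with $x_2=\Pi x$. Then

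$$\begin{aligned}x'Kx&\le-\tfrac12s\tau|x_1|^2+2s\|E\||x_1||x_2|+(s\|E\|-2)|x_2|^2\\&\le\left(-\tfrac12s\tau+s^2\|E\|^2\right)|x_1|^2+(s\|E\|-1)|x_2|^2\ \le\ -\tfrac14s\tau|x|^2,\end{aligned}$$

because $s\|E\|^2=O(\tau^2)$.

*Part (ii).* Apply (8) with $i=j$ to a matrix (12). The symmetric matrix $H_jS-SH_j$ is at most $3\tau^{21}I$ and has trace zero, so its norm is at most $3\nu\tau^{21}$. Up to sign, its entries include
$$(H_j)_{bb}-(H_j)_{cc},\qquad 2(H_j)_{bc},\qquad (H_j)_{fb}\ \text{ and }\ (H_j)_{fc}\quad\text{for all }f\ne b,c.$$
Let $h_a^j\in[0,1]$ be the first diagonal entry of $H_j$ in block $a$. Since $p\ge2$, the matrix $H_j$ is within $3\nu^2\tau^{21}\le3\tau^{17}$ of $\operatorname{diag}(h^j)\otimes I_p$.

Replacing each $H_j$ by this diagonal matrix changes $U'KU$ by $O(\tau^{14})$. Hence, for every constraint,

$$\text{the right side of (11) is at most }s\tau I. \tag{13}$$

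Apply (13) to the first constraints in (9), with $j=i$. This gives $|h_a^i-h_0^i|\le3s$, and so $h_a^j-h_a^i=h_0^j-h_0^i+O(s)$. The last constraint in (9) then gives
$$\sigma\mu_i|u|^2(h_0^{\bar\imath}-h_0^i)\le O(s\tau),\qquad i=1,2,$$
where $|u|\ge1$. Since $\mu_i\ge1/R$, we obtain $|h_0^1-h_0^2|=O(s\tau)$. By the normalization, all $h_a^j$ therefore equal $1-O(s)$.

Define $\xi_a^j=\sigma(h_a^j-h_0^j)/s\in[-3,3]$. Then $\sigma(h_a^j-h_a^i)/s=\xi_a^j-\xi_a^i+O(\tau)$ and $\|(h_0^j-1)G_0\|=O(\tau)$. Dividing (13) by $s$ yields (7) with error $O(\tau)$. □

### Two modes

Each family is now merged into one matrix. The device is averaging by fast rotations, performed in two mutually unbiased bases.

**Proposition 5** *Let $\mathcal A_i=\{A_{i1},\dots,A_{i\kappa}\}$, where $\kappa$ is a power of two and all matrices are rational with norm at most $\beta$, $\beta\ge R$. Let $t_1>0$ and $\omega=\lceil24\kappa^2\nu\beta^2/t_1\rceil$. One can compute in polynomial time rational matrices $A_1,A_2$, of order $2\nu\kappa$ and norm at most $\beta+\kappa\omega$, such that:*

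*(i) if $H_1,H_2$ satisfy (8), then $P_j=I_2\otimes H_j\otimes I_\kappa$ satisfy $K_{ij}\le tI$;*

*(ii) if $\mu\in\mathcal M(A_1,A_2)\cap[0,R]^2$, then (8) has a normalized solution with $t=t_1$.*

**Proof** Let $f_{11},\dots,f_{1\kappa}$ be the standard basis of $\mathbb R^\kappa$. Let $f_{21},\dots,f_{2\kappa}$ be the normalized columns of the Sylvester–Hadamard matrix. Each vector of one basis has coordinates $\pm\kappa^{-1/2}$ in the other. Define

$$A_i=\sum_{a=1}^\kappa\left(A_{ia}+\sqrt{-1}\,a\omega I\right)\otimes f_{ia}f_{ia}',$$

and identify $X+\sqrt{-1}\,Y$ with the real matrix $\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}$. The entries are rational. Part (i) holds because the imaginary terms cancel.

For (ii), let $P_1,P_2$ solve (1)-(2), and let $J$ be the real form of $\sqrt{-1}\,I$. It is orthogonal and commutes with both $A_i$. Replacing $P_j$ by $P_j+J'P_jJ$, we may regard the $P_j$ as Hermitian matrices on $\mathbb C^\nu\otimes\mathbb C^\kappa$. Scale them so that $\max_j\|P_j\|=1$.

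Write matrices in $\nu\times\nu$ blocks with respect to the basis $f_{i1},\dots,f_{i\kappa}$. Block $(a,b)$ of $K_{ij}$ equals $\sqrt{-1}\,(b-a)\omega(P_j)_{ab}$ plus a matrix of norm at most $2\beta+R\le3\beta$. In particular, the diagonal blocks have norm at most $3\beta$. Since $K_{ij}<0$, so do the off-diagonal blocks. Therefore
$$\|(P_j)_{ab}\|\le6\beta/\omega,\qquad a\ne b,$$
for both $j$ and in both bases.

The normalized partial trace $\widetilde H_j=\kappa^{-1}\sum_a(P_j)_{aa}$ is the same in both bases. Expand a vector of one basis in the other. This shows that every diagonal block of $P_j$, in either basis, is within $6\kappa\beta/\omega$ of $\widetilde H_j$. The diagonal blocks of $K_{ij}<0$ now give
$$L_{A_{ia}}(\widetilde H_j)+\sigma\mu_i(\widetilde H_j-\widetilde H_i)\le(24\kappa\beta^2/\omega)I.$$
The same holds for $H_j=\operatorname{Re}\widetilde H_j\ge0$. Finally, $\operatorname{Trace}H_j=\kappa^{-1}\operatorname{Trace}P_j$, so $\max_j\|H_j\|\ge1/(\kappa\nu)$. Normalizing proves (ii). □

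We can now state the embedding.

**Theorem 1** *There is an absolute constant $C$ with the following property. Given $F$ and a rational $0<\rho\le1$, one can compute in polynomial time rational matrices $A_1,A_2$ such that*

$$\Omega(0)\subset\mathcal M(A_1,A_2)\subset\Omega(\rho). \tag{14}$$

*Their order is polynomial in $N$ and $p$ and does not depend on $\rho$. Moreover, $\|A_i\|\le(T/\rho)^C$, and every $\mu\in\Omega(0)$ belongs to a solution of margin $(\rho/T)^C$.*

**Proof** Put $1/\tau=C_1\lceil T/\rho\rceil$, where $C_1$ is a large absolute integer. Apply Proposition 3 and then Proposition 4. Repeat matrices until both families have the same cardinality $\kappa$, a power of two. Apply Proposition 5 with $\beta=2\tau^{-21}$ and $t_1=\tau^{14}$, and take the direct sum with the pair of Proposition 2. All numbers have polynomial bit length, and all norms are $\tau^{-O(1)}$.

Let $\mu\in\Omega(0)$. Parts (i) of Propositions 3-5 give a solution for the merged pair. After division by two it has margin $\tau^{13}/24$. The direct sum therefore has a solution of margin $\min\{\tau^{13}/24,c_0\}$.

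Conversely, let $\mu\in\mathcal M(A_1,A_2)$. By (5) and Proposition 2, $\mu\in[1/R,R]^2$. Parts (ii) of Propositions 5, 4 and 3, in this order, give $\mu\in\Omega(O(T\tau))$. This set lies in $\Omega(\rho)$ when $C_1$ is large. □

In particular, a branching rule cannot rely on any special shape of the multiplier set.

**Corollary 1** *Every nonempty compact subset of $[1,2]^2$ is a Hausdorff limit of multiplier sets.*

**Proof** It suffices to treat a finite set $\{\mu^1,\dots,\mu^N\}$. Let the diagonal matrix $F$ express $\sum_ky_k=1$ and $y_k(\mu-\mu^k)=0$ for all $k$, each scalar equality being written as two inequalities. Then $\Omega(0)$ is the given set. If $\mu\in\Omega(\rho)$ with $\rho\le1/2$, then some $y_k\ge1/(2N)$, so $|\mu-\mu^k|_\infty\le2N\rho$. Now use (14). □

## 4 LMI algorithm for stability

Let $\alpha\ge\max\{1,\|A_1\|,\|A_2\|\}$ and $0<\epsilon\le1$ be rational, and put $\theta=\epsilon/(6\alpha)$. With $\delta=\mu_i/(1+\mu_i)$ we have

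$$\frac{K_{i\bar\imath}}{1+\mu_i}=(1-\delta)L_{A_i}(P_{\bar\imath})+\sigma\delta(P_{\bar\imath}-P_i). \tag{15}$$

Under (4), changing $\delta$ by at most $\theta$ changes (15) by at most $\epsilon/2$. So a grid of $O((\alpha/\epsilon)^2)$ LMI problems distinguishes systems with a solution of margin $\epsilon$ from systems for which (1)-(2) is infeasible. Proving that the former are stable is much cheaper, as we now show.

### Bounding

Fix a box $\Lambda_i/2\le\mu_i\le\Lambda_i$, $i=1,2$, and write $\mu_i=\Lambda_i(1-r_i)$ with $0\le r_i\le1/2$. In [15] the LMI constraints are multiplied by single bound factors and then linearized. We multiply all constraints by products of bound factors, as in the reformulation-linearization technique [13]. Put

$$D=\lceil\log_2(288\alpha/\epsilon^2)\rceil,\qquad t_0=\frac{\epsilon}{8(2D+1)}.$$

Write $r^a=r_1^{a_1}r_2^{a_2}$ and $|a|=a_1+a_2$. Let $\mathcal P$ be the set of polynomials of degree at most $D$ of the form $r^a$ or $r^a(1-2r_i)$.

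For $|a|\le D+1$ introduce symmetric matrices $P_j^a$ and scalars $\gamma_a$, with $\gamma_0=1$. Let $[\,\cdot\,]$ denote the linear substitution of $P_j^a$ for $r^aP_j$ and of $\gamma_aI$ for $r^aI$. Consider the LMI problem

$$LB(\Lambda)\quad\left\{\begin{array}{l}\min\ t:\\ \left[\pi\cdot\left(L_{A_i}(P_j)+\sigma\Lambda_i(1-r_i)(P_j-P_i)+\tfrac\epsilon2I\right)\right]\le tI,\\ \left[\pi\cdot(\epsilon I-P_j)\right]\le tI,\qquad\pi\in\mathcal P,\quad i,j=1,2,\\ \|P_j^a\|\le2^{-|a|},\qquad|\gamma_a|\le1.\end{array}\right. \tag{16}$$

This relaxation does not locate a feasible $\mu$. Nevertheless, its solutions prove stability, so the box never has to be subdivided.

**Stability Algorithm**

**Step 1.** For each pair $\Lambda_1,\Lambda_2$ of integer powers of two in $[\theta,2/\theta]$, compute a feasible point of $LB(\Lambda)$ whose value is within $t_0$ of the optimum.

**Step 2.** Accept if one of these points has $t\le t_0$. Otherwise reject.

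**Theorem 2** *For rational data, the algorithm solves $O(D^2)$ LMI problems, each with $O(D^2)$ matrix unknowns and constraints of order at most $n$. It runs in time polynomial in the bit length of $A_1,A_2,\alpha,\epsilon$. Moreover:*

*(i) if (1)-(2) has a solution of margin $\epsilon$, the algorithm accepts;*

*(ii) if it accepts, then (3) is exponentially stable, with a Lyapunov function that is the $\sigma$-maximum of $2^D$ forms.*

**Proof** The counts follow from the definitions. Each problem minimizes the largest eigenvalue of an affine matrix function over a product of norm balls, whose radii lie between $2^{-D-1}$ and $1$. The ellipsoid method [7] does this to accuracy $t_0$ in polynomial time.

For (i), use (15) to move each $\delta$ into $[\theta,1-\theta]$. Then $\theta\le\mu_i\le1/\theta$, and $K_{ij}\le-(\epsilon/2)I$ for all $i,j$. Let $\Lambda_i$ be the least power of two not smaller than $\mu_i$. The values $P_j^a=r^aP_j$, $\gamma_a=r^a$ and $t=0$ are feasible in (16).

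For (ii), we index pieces by words, as is done for path-complete Lyapunov functions [2]. For words $w$ over $\{1,2\}$, define the formal expressions

$$\Phi_\emptyset=P_1,\qquad\Phi_{iw}=(1-r_i)P_i+r_i\Phi_w,$$

and set $Q_w=[\Phi_w]$ for $|w|\le D+1$.

Let $|w|=D$. Unfold the recursion and use $1-r_i=(1-2r_i)+r_i$. This writes $\Phi_w$ as a sum of $2D+1$ terms $\pi P_j$ with $\pi\in\mathcal P$, whose coefficients $\pi$ add up to $1$. Add the corresponding constraints of (16). Since $(1-r_i)(\Phi_w-P_i)=\Phi_w-\Phi_{iw}$, we get

$$Q_w\ge\tfrac78\epsilon I,\qquad L_{A_i}(Q_w)+\sigma\Lambda_i(Q_w-Q_{iw})\le-\tfrac38\epsilon I. \tag{17}$$

Write $iw=vl$, where $v=v_1\cdots v_D$ and $l$ is a letter. Then
$$\Phi_{vl}-\Phi_v=r_{v_1}\cdots r_{v_D}(1-r_l)(P_l-P_1).$$
The norm bounds in (16) give $\|Q_{iw}-Q_v\|\le3\cdot2^{-D}$. Since $\Lambda_i\le12\alpha/\epsilon$, the choice of $D$ gives $3\Lambda_i2^{-D}\le\epsilon/8$. Hence (17) implies

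$$L_{A_i}(Q_w)+\sigma\Lambda_i(Q_w-Q_v)\le-\tfrac14\epsilon I.$$

Let $V(x)$ be the $\sigma$-maximum of $x'Q_wx$ over all words of length $D$. If $w$ is active at $x$, then $\sigma x'(Q_w-Q_v)x\ge0$. So $x'L_{A_i}(Q_w)x\le-\epsilon|x|^2/4$ for both $i$, and $V$ is a Lyapunov function. □

## 5 Hard examples

To apply Theorem 1 we need a hard BMI with a quantitative gap. The following is a variant of Matsui's construction [11], which is also used in [4].

Take a 3-SAT formula in $m$ variables without repeated clauses. The vector $y$ consists of $b_k$ and $c_{kl}$ for $1\le k,l\le m$, $k\ne l$, and we write $c_{kk}=b_k$. Put $\zeta(b)=\sum_l4^{-l}b_l$. Let the diagonal matrix $F$ express

$$\mu_1-1=\zeta(b),\qquad(\mu_1-1)b_k=\sum_{l=1}^m4^{-l}c_{kl}, \tag{18}$$

$$c_{kl}\le b_k,\qquad c_{kl}\le b_l,\qquad c_{kl}\ge b_k+b_l-1\qquad(k\ne l), \tag{19}$$

together with the conditions that the literals ($b_k$ or $1-b_k$) of each clause add up to at least $1$. Here $T=m^{O(1)}$.

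**Proposition 6** *Let $\rho=28^{-m}/12$. If $b^*\in\{0,1\}^m$ satisfies the formula, then $(1+\zeta(b^*),1)\in\Omega(0)$. If $\mu\in\Omega(\rho)$, then $|\mu_1-1-\zeta(b^*)|\le4^{-m-1}$ for some satisfying assignment $b^*$.*

**Proof** For the first claim take $b=b^*$ and $c_{kl}=b_kb_l$.

For the second, put $\phi_k=\min\{b_k,1-b_k\}$. The inequalities (19) hold up to $\rho$, and $c_{kl}\ge0$. Hence
$$|c_{kl}-b_kb_l|\le\min\{\phi_k,\phi_l\}+\rho,\qquad k\ne l.$$
By (18), $\left|\sum_l4^{-l}(c_{kl}-b_kb_l)\right|\le2\rho$. The term $l=k$ of this sum is $4^{-k}b_k(1-b_k)\ge4^{-k}\phi_k/2$. With $g_k=4^{-k}\phi_k$ we obtain
$$\tfrac12g_k\le\sum_{l<k}g_l+\tfrac13g_k+3\rho.$$
Thus $3\rho+\sum_{l\le k}g_l\le7\left(3\rho+\sum_{l<k}g_l\right)$, and by induction
$$3\rho+\sum_{l=1}^mg_l\le3\rho\,7^m=4^{-m-1}.$$

In particular, every $\phi_k\le1/4$. Round $b$ to the nearest $b^*\in\{0,1\}^m$. A clause violated by $b^*$ would have literal sum at most $3/4<1-\rho$ at $b$, so $b^*$ is satisfying. Finally, $|\mu_1-1-\zeta(b^*)|\le\rho+\sum_lg_l\le4^{-m-1}$. □

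The Exponential Time Hypothesis (ETH) [9] asserts that, for some $c_1>0$, 3-SAT in $m$ variables cannot be solved in time $2^{c_1m}$ times a polynomial in the input length.

**Theorem 3** *The following hold for each sign $\sigma$, with $n$ part of the input.*

*(i) It is NP-hard to decide, for rational $A_1,A_2$, whether (1)-(2) is feasible. Equivalently, it is NP-hard to decide whether (3) has a Lyapunov function that is the $\sigma$-maximum of two positive definite forms.*

*(ii) The problem remains NP-hard, under Turing reductions, when (3) is promised to be exponentially stable.*

*(iii) For every $m$ there is a rational pair, of order and bit length $m^{O(1)}$, whose multiplier set has at least $2^m$ connected components.*

*(iv) Under ETH there is $c>0$ with the following property. No algorithm, given $A_1,A_2,\alpha,\epsilon$ as in Section 4, distinguishes the existence of a solution of margin $\epsilon$ from infeasibility in time $(\alpha/\epsilon)^c$ times a polynomial in the input length.*

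**Proof** Apply Theorem 1 to the BMI of Proposition 6. In polynomial time we obtain a pair with $\|A_i\|\le\alpha=2^{C_2m}$, where $C_2$ is an absolute integer. If the formula is satisfiable, there is a solution of margin $\epsilon=2^{-C_2m}$. Otherwise $\Omega(\rho)$ is empty, and so is the multiplier set. With Proposition 1 this proves (i). It also proves (iv), with $c=c_1/(2C_2)$.

For (ii), first run the Stability Algorithm on this pair. If it rejects, the formula is unsatisfiable by Theorem 2(i). If it accepts, the pair is exponentially stable, and one query to the promise problem decides satisfiability.

For (iii), use the formula with no clauses. The $2^m$ numbers $1+\zeta(b^*)$ are distinct multiples of $4^{-m}$. By (14) and Proposition 6, the projection of $\mathcal M(A_1,A_2)$ on the $\mu_1$-axis contains all of them. It is also contained in the union of the disjoint closed intervals of radius $4^{-m-1}$ around them. □

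## 6 Concluding remarks

The Lyapunov structure of (1)-(2) does not make it easier than a general box-bounded BMI of nonconvex rank two, up to polynomial changes in size and accuracy. Unless P = NP, no bounding technique or subdivision rule with polynomial work per iteration can make the BB algorithm of [15] solve it in a number of iterations polynomial in the input length and $\log(\alpha/\epsilon)$. Under ETH, the best possible exponent of $\alpha/\epsilon$ is positive, and gridding shows that it is at most two.

This cost comes from insisting on two pieces. The bound-factor products of [15], carried to logarithmic degree, certify the stability of all systems that pass the two-piece test with margin $\epsilon$, and they do so without adaptive branching.

We have not optimized the polynomial bounds or tested the algorithm numerically. The exact exponent in Theorem 3(iv) and the complexity for a fixed number of pieces greater than two are not settled here.
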